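# Undecidability of Structural Controllability over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearly parameterized matrix pair $(A,B)$ satisfying the binary assumption of Liu and Morse is determined by an arc-colored graph, and the same graph defines a pair over every commutative ring. This paper asks what the graph reveals about controllability over rings other than the reals. Over fields with more than $n$ elements, where $n$ is the number of states, and over the ring of all algebraic integers, such a pair is shown to be structurally controllable exactly when one integer computed from its graph is invertible. Over the ordinary integers the property is undecidable, even for single-input pairs with independent parameters which are structurally controllable modulo every prime. One input accounts for the whole difficulty: a binary pair which is structurally controllable modulo every prime becomes so over the integers when one unconstrained input is added.

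## I. Introduction

Lin's theorem [1] and its multi-input versions [2], [3] decide from a directed graph whether the free entries of a matrix pair can be given real values that make the pair controllable. Corfmat and Morse [4] found an algebraic test for pairs in which each parameter multiplies a matrix of rank one, and Zhang and Zhou [5] obtained polynomial-time tests for linear fractional parameterizations of this kind. Liu and Morse [6] gave a graphical test for the case in which the rank-one matrices have only zeros and ones as entries. Their test compares the numbers of odd and even subgraphs in certain classes, and uses only whether the difference is zero.

That difference is an integer, and a matrix of zeros and ones makes sense over any ring. This suggests asking what the same graph says about systems over rings [7], [8]. The basic case is
$$x(t+1)=Ax(t)+Bu(t)$$
with integer gains, states and inputs. Here controllability means that every integer state can be reached from the origin with integer inputs. For a single input it is also the condition for assigning the characteristic polynomial arbitrarily by integer feedback.

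New obstructions appear in small examples. Let one input drive three uncoupled blocks: a single state without a self-loop, a cycle of eleven states, and a three-state block in companion form. Give every arc its own parameter. This pair can be made controllable over the reals and modulo every prime, but not over the integers (Section IV-B).

The closest earlier work known to us is that of Sundaram and Hadjicostis [9], who give graphical conditions for systems with independent parameters over sufficiently large finite fields. Undecidability is known for integer rank problems on matrices containing constants and repeated unknowns [10]. Neither is available in Lin's setting, where every nonzero entry is an unknown that occurs once.

### A. Binary Parameterization

We use the notation of [6]. Let $\mathbf q=\{1,\dots,q\}$. A *linearly parameterized* pair with $n$ states and $m$ inputs has the form
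$$[A\ \ B]=\sum_{k\in\mathbf q}g_kp_kh_k,\qquad h_k=[h_{k1}\ \ h_{k2}],\tag{1}$$
where the $g_k$ are nonzero columns, the $h_k$ are nonzero rows, and $h_{k1}$ has $n$ entries. The pair is *binary* if every entry of every $g_k$ and $h_k$ is $0$ or $1$. It is *unitary* if the $g_kh_k$ are distinct matrices with a single nonzero entry, equal to $1$. Unitary pairs are the zero patterns of [1]–[3].

The *graph* $\mathbb G$ of a binary pair has state vertices $1,\dots,n$ and input vertices $n+1,\dots,n+m$. It has an arc of color $k$ from $j$ to $i$ whenever the $ij$th entry of $g_kh_k$ is $1$.

### B. Problem Formulation and Organization

Given $\mathbb G$ and a ring $R$, the problem is to determine whether some $p\in R^q$ makes (1) controllable over $R$. Section II collects definitions and three results from number theory. Section III states the theorems, and Section IV proves them.

## II. Preliminaries

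### A. Terminology

Rings are commutative with $1\ne0$. The field with $\ell$ elements, $\ell$ prime, is $\mathbb F_\ell$, and the ring of all algebraic integers is $\overline{\mathbb Z}$. Greatest common divisors are nonnegative, and that of the empty set is $0$.

A pair over $R$ is *controllable* if the columns of $[B\ AB\ \cdots\ A^{n-1}B]$ generate $R^n$. Equivalently, the $n\times n$ minors of this matrix generate the unit ideal. The property is often called reachability, and it is preserved by ring homomorphisms.

The pair (1) is *structurally controllable over $R$* if it is controllable for some $p\in R^q$. It is *modularly controllable* if it is structurally controllable over $\mathbb F_\ell$ for every prime $\ell$. Structural controllability over $\mathbb Z$ implies modular controllability.

### B. Graphical Concepts

A *multi-colored subgraph* of $\mathbb G$ consists of $n$ arcs with distinct colors, distinct start vertices and distinct end vertices. Two such subgraphs are *similar* if they have the same set of colors and the same set of start vertices [6].

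Let the start vertices of a multi-colored subgraph be $j_1<\dots<j_n$, and let its arc into $i$ start at $j_{\sigma(i)}$. The *sign* of the subgraph is the sign of the permutation $\sigma$. Define the *imbalance* of a similarity class to be the absolute value of the sum of the signs of its members. By the proof of Lemma 4 in [6], this is the difference between the numbers of odd and even members. A class is thus *unbalanced* when its imbalance is nonzero. Put
$$\alpha=\gcd\{\text{imbalances of the similarity classes of }\mathbb G\}.$$

Next we put weights on the transfer graph of [4], [6]. Its vertices are $0,1,\dots,q$. It has an arc of weight $1$ from $0$ to $j$ if $h_{j2}\ne0$. For $j,k\in\mathbf q$, it has an arc of weight $h_{j1}g_k$ from $k$ to $j$ if this number is positive. In terms of $\mathbb G$, this weight counts the vertices which color $k$ enters and color $j$ leaves. The weight of a tree is the product of the weights of its arcs. Put
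$$\beta=\gcd\{\text{weights of the spanning trees of the transfer graph rooted at }0\}.$$
The *content* of $\mathbb G$ is $\kappa=\alpha\beta$.

### C. Algebraic Concepts

Two elements of a ring are *comaximal* if they generate the unit ideal. A polynomial with integer coefficients is *primitive* if its coefficients have greatest common divisor $1$.

**Proposition 1** (Skolem [11]; see also [12]). *A primitive polynomial in finitely many variables takes a value which is a unit of $\overline{\mathbb Z}$ at some point with coordinates in $\overline{\mathbb Z}$.*

**Proposition 2** (Davis, Putnam, Robinson and Matiyasevich [13]). *No algorithm decides whether a given polynomial with integer coefficients has an integer zero.*

**Proposition 3** (Kummer; see [14, Ch. 1]). *Let $N$ be an odd prime and $\zeta=e^{2\pi i/N}$. If $\eta$ is a unit of $\mathbb Z[\zeta]$, then $\zeta^c\bar\eta=\pm\eta$ for some integer $c$.*

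## III. Main Results

The real case is settled by the following result.

**Proposition 4** [6]. *A binary pair is structurally controllable over $\mathbb R$ if and only if its graph has an unbalanced similarity class and a spanning forest rooted at the input vertices.*

The first theorem identifies the information carried by the sizes of the imbalances.

**Theorem 1.** *Let $(A,B)$ be a binary pair with $n$ states whose graph has content $\kappa$.*

*(i) If the pair is structurally controllable over a ring $R$, then $\kappa$ is a unit in $R$.*

*(ii) The converse holds if $R$ is a field with more than $n$ elements, or if $R=\overline{\mathbb Z}$.*

*(iii) For every $n$ there is a single-input binary pair with $\kappa=1$ which is not structurally controllable over any field with at most $n$ elements.*

Both factors of $\kappa$ are needed. Consider the pairs
$$\left(0,\begin{bmatrix}p_1&0&p_3\\p_1&p_2&0\\0&p_2&p_3\end{bmatrix}\right)\quad\text{and}\quad\left(\begin{bmatrix}p_2&p_2\\0&0\end{bmatrix},\begin{bmatrix}p_1\\p_1\end{bmatrix}\right).$$
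They have $(\alpha,\beta)=(2,1)$ and $(1,2)$, respectively. Both satisfy the conditions of Proposition 4, and neither is structurally controllable in characteristic two.

For a unitary pair all imbalances and weights are $1$, so $\kappa\in\{0,1\}$. Lin's conditions therefore characterize structural controllability over $\overline{\mathbb Z}$ as well as over $\mathbb R$. The next theorem, which is the principal result, shows that no condition checkable by an algorithm does the same over $\mathbb Z$.

**Theorem 2.** *No algorithm decides whether a given single-input unitary pair is structurally controllable over $\mathbb Z$. This remains true for pairs which are modularly controllable and whose state vertices induce a strongly connected subgraph.*

**Corollary 1.** *For single-input unitary pairs the following hold.*

*(i) There is no computable function $b$ such that every pair with $n$ states which is structurally controllable over $\mathbb Z$ is controllable over $\mathbb Z$ for some $p$ with all $|p_k|\le b(n)$.*

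*(ii) It is undecidable whether a pair is controllable over $\mathbb Z$ for some $p$ whose entries are all nonzero integers.*

By contrast, modular controllability is decidable for binary pairs. By Theorem 1, it holds exactly when $\kappa=1$ and the pair is structurally controllable over each of the finitely many fields $\mathbb F_\ell$ with $\ell\le n$. The third theorem bounds the distance between the two properties.

**Theorem 3.** *If a binary pair $(A,B)$ is modularly controllable, then there are $p\in\mathbb Z^q$ and $v\in\mathbb Z^n$ such that $(A(p),[B(p)\ \ v])$ is controllable over $\mathbb Z$.*

Let $\mu$ be the least number of columns, filled with new independent parameters, that must be appended to $B$ to obtain structural controllability over $\mathbb Z$. Let $\mu_0$ be the corresponding number for modular controllability.

**Corollary 2.** *For binary pairs, $\mu_0\le\mu\le\mu_0+1$. The number $\mu_0$ is computable from the graph, and $\mu$ is not.*

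The proof of Theorem 3 works for arbitrary integer vectors $g_k,h_k$, but the rank-one form of (1) is essential. To see this, let $A=0$ and let $B$ be block diagonal with $j$ copies of
$$\begin{bmatrix}2p_1&-3p_2\\p_2&p_1\end{bmatrix}.$$
The determinant $2p_1^2+3p_2^2$ of this block takes the values $2$ and $3$, so the pair is modularly controllable. It never takes the values $\pm1$. For every integer $p$, the matrix $B$ therefore has corank at least $j$ modulo some prime, and at least $j$ further inputs are needed.

## IV. Analysis

### A. Proof of Theorem 1

Two lemmas are used. The first is implicit in the proofs of Lemmas 4 and 5 of [6]. The second extends the criterion of [4], for binary pairs, to every characteristic.

**Lemma 1.** *The number $\alpha$ is the greatest common divisor of the coefficients of all $n\times n$ minors of $[A\ B]$.*

**Proof of Lemma 1:** Write $[A\ B]=G\operatorname{diag}(p)H$, where $G$ has columns $g_k$ and $H$ has rows $h_k$. By the Cauchy–Binet formula, every monomial of an $n\times n$ minor is a product of $n$ distinct parameters. In the Leibniz expansion of the minor on a column set $\mathcal L$, the occurrences of $\prod_{k\in\mathcal C}p_k$ correspond to the multi-colored subgraphs with start vertices $\mathcal L$ and colors $\mathcal C$. Each contributes its sign. ∎

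**Lemma 2.** *A binary pair is structurally controllable over an algebraically closed field $\mathbb F$ if and only if $\kappa\ne0$ in $\mathbb F$.*

**Proof of Lemma 2:** Call a nonempty set $\mathcal S\subset\mathbf q$ *cut off* if $h_{j2}=0$ for all $j\in\mathcal S$, and $h_{j1}g_k=0$ in $\mathbb F$ for all $j\in\mathcal S$, $k\notin\mathcal S$. We have $\beta\ne0$ in $\mathbb F$ exactly when some spanning tree rooted at $0$ has all its arc weights nonzero in $\mathbb F$. This happens exactly when no set is cut off.

If $\alpha=0$ in $\mathbb F$, then $\operatorname{rank}[A\ B]<n$ for every $p$, by Lemma 1. If $\mathcal S$ is cut off, then for $j\in\mathcal S$,
$$h_{j1}[A\ \ B]=\sum_{k\in\mathcal S}(h_{j1}g_k)p_k[h_{k1}\ \ 0].$$
The rows $h_{j1}$, $j\in\mathcal S$, then span a nonzero space which is invariant under $A$ and annihilates $B$. In both cases the pair is uncontrollable for every $p$.

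Now suppose $\kappa\ne0$ in $\mathbb F$. Let $\mathcal X$ be the set of $p$ for which
$$y[A\ \ B]=[y\ \ 0]\tag{2}$$
has a nonzero row solution $y$. We show that $\dim\mathcal X\le q-2$.

Classify the solutions by the set $\mathcal S=\{k:yg_k\ne0\}$. Equation (2) reads
$$\sum_{k\in\mathcal S}p_k(yg_k)h_k=[y\ \ 0],$$
so $\mathcal S$ is nonempty. Let $\mathcal H$ be the span of the $h_k$ with $k\in\mathcal S$, and let $r=\dim\mathcal H$. Then $y$ lies in
$$\mathcal W=\{y:\ [y\ \ 0]\in\mathcal H,\ \ yg_k=0\text{ for }k\notin\mathcal S\}.$$
Clearly $\dim\mathcal W\le r$. If equality held, every $h_j$ with $j\in\mathcal S$ would have the form $[y\ 0]$ with $y\in\mathcal W$, and $\mathcal S$ would be cut off. Hence $y$, taken up to scale, ranges over a set of dimension at most $r-2$. For each such $y$, the solutions $p$ form an affine space of dimension $q-r$. As there are finitely many sets $\mathcal S$, the bound follows.

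By the Hautus test, an uncontrollable $p$ admits $y\ne0$ and $\lambda\in\mathbb F$ with $y[A\ B]=\lambda[y\ 0]$. If $\lambda=0$, then $p$ lies in a fixed proper algebraic set, by Lemma 1. Otherwise $p/\lambda\in\mathcal X$, and such $p$ form a set of dimension at most $q-1$. These two sets cannot cover $\mathbb F^q$. ∎

**Proof of Theorem 1:** (i) If $\kappa$ is not a unit, it lies in a maximal ideal of $R$. Pass to the algebraic closure of the residue field and apply Lemma 2.

(ii) Let $R$ be a field with more than $n$ elements in which $\kappa\ne0$. As in [2], [15], consider the linear map
$$(x_1,\dots,x_{n-1},u_0,\dots,u_{n-1})\mapsto(Ax_{t-1}+Bu_{t-1}-x_t)_{t=1}^n,$$
where $x_0=x_n=0$. Eliminating $x_1,\dots,x_{n-1}$ shows that it is onto exactly when the pair is controllable. By Lemma 2, some $n^2\times n^2$ minor of its matrix is a nonzero polynomial over $R$.

The coefficient of $p_k$ in this matrix has rank at most one in each of the $n$ block rows. The minor therefore has degree at most $n$ in each variable, and cannot vanish on all of $R^q$.

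If $\kappa$ is a unit in $\overline{\mathbb Z}$, then $\kappa=1$. Let $\Delta_i(p)$ be the $n\times n$ minors of the controllability matrix. By Lemma 2, no prime divides all their coefficients. Thus $\sum_iz_i\Delta_i(p)$, with new variables $z_i$, is primitive. Proposition 1 gives a point at which the $\Delta_i$ generate the unit ideal of $\overline{\mathbb Z}$.

(iii) Take $x_i(t+1)=p_i(x_i(t)+u(t))$ for $i=1,\dots,n$. Here $\alpha=\beta=1$, and the controllability determinant is $\prod_ip_i\prod_{i<j}(p_j-p_i)$. It is nonzero only if the $p_i$ are $n$ distinct nonzero elements. ∎

### B. Proof of Theorem 2

Blocks driven in parallel by one input must have comaximal characteristic polynomials. If one block is a long cycle, the polynomial of another must be a unit modulo $s^N\pm1$. Proposition 3 will turn this condition into equations on the coefficients, and these will encode an arbitrary Diophantine equation. We begin with the polynomials that a block can be made to have.

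Let $\mathcal I$ be a set of nonempty integer intervals contained in $[1,L]$, with one variable $\xi_J$ for each $J\in\mathcal I$. Its *interval polynomial* is
$$\Phi(s;\xi)=\sum_{\mathcal J}s^{\,L-\sum_{J\in\mathcal J}|J|}\prod_{J\in\mathcal J}\xi_J,$$
where $\mathcal J$ runs over the sets of pairwise disjoint members of $\mathcal I$. It is monic of degree $L$ in $s$. We allow $L=0$, with $\Phi=1$.

For $L\ge1$, the *block* of $\Phi$ is the path $1\to2\to\dots\to L$ together with a return arc $j\to i$ for each $[i,j]\in\mathcal I$. A cycle of this graph, followed from its least vertex, must close the first time it uses a return arc. So the cycles correspond exactly to the members of $\mathcal I$. For any arc weights, the cycle expansion of the determinant [16] gives the block the characteristic polynomial $\Phi(s;\xi)$, where $-\xi_J$ is the product of the weights on the cycle $J$.

**Lemma 3.** *A product of interval polynomials in disjoint sets of variables is an interval polynomial. If $\Phi$ is an interval polynomial of degree $L$, $K\ge1$, and $I\subset\{0,\dots,K-1\}$, then*
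$$s^K\Phi+\sum_{i\in I}c_is^i\qquad\text{and, for }L\ge1,\qquad(s^K+w)\Phi+\sum_{i\in I}c_is^i$$
*are interval polynomials, where $w$ and the $c_i$ are new variables.*

**Proof of Lemma 3:** For a product, place the two families side by side. For the first displayed polynomial, shift the intervals of $\Phi$ by $K$ and add $[i+1,K+L]$ for each $i\in I$. Each added interval meets all other intervals, so it contributes only $c_is^i$. For the second, add also $[1,K]$. This interval is disjoint from the shifted intervals and meets all the other added ones. ∎

Let $\mathbb G(N,\Phi)$ be the graph with one input vertex and three blocks: a single vertex without a self-loop, a cycle of length $N$, and the block of $\Phi$. There is one arc from the input to the first vertex of each block. Every arc has its own parameter, so this is the graph of a single-input unitary pair.

**Lemma 4.** *The pair of $\mathbb G(N,\Phi)$ is structurally controllable over $R$ if and only if there are a unit $a\in R$ and values $\xi$ in $R$ such that $\Phi(0;\xi)$ is a unit in $R$ and $\Phi(s;\xi)$ is a unit in $R[s]/(s^N-a)$.*

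**Proof of Lemma 4:** A single-input pair $(A,b)$ is controllable exactly when $\theta\mapsto\theta(A)b$ maps $R[s]$ onto the state module. In that case the kernel is generated by the characteristic polynomial. By the Chinese remainder theorem, a block diagonal pair is therefore controllable exactly when its blocks are controllable and their characteristic polynomials are pairwise comaximal.

Here these polynomials are $s$, $s^N-a$ and $\Phi(s;\xi)$, and their pairwise comaximality is the stated condition. This proves necessity.

For sufficiency, give weight $a$ to the arc closing the cycle, weight $-\xi_J$ to each return arc of the third block, and weight $1$ to all other arcs. Each block then has a triangular controllability matrix with ones on the diagonal. ∎

**Lemma 5.** *Let $N$ be an odd prime and $a=\pm1$. Let $r=\sum_ir_is^i\in\mathbb Z[s]$ have degree $\delta$, with $r_0\ne0$ and $2\delta+2<N$. If $r$ is a unit in $\mathbb Z[s]/(s^N-a)$, then $\delta$ is even and $r_{\delta/2}$ is odd.*

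**Proof of Lemma 5:** Replacing $s$ by $as$, we may assume $a=1$. Then $r(1)=\pm1$, and $r(\zeta)$ is a unit of $\mathbb Z[\zeta]$. Index the coefficients by residues modulo $N$, with $r_i=0$ for $\delta<i<N$. Proposition 3 gives $c$ and $\varepsilon=\pm1$ such that
$$\sum_{i=0}^{N-1}(r_{c-i}-\varepsilon r_i)\zeta^i=0.$$
The minimal polynomial of $\zeta$ is $1+s+\dots+s^{N-1}$, so the $N$ coefficients in this sum are equal. At most $2\delta+2$ of them are nonzero. Hence all vanish, and $|r_{c-i}|=|r_i|$ for all $i$.

The case $i=0$ shows that we may take $0\le c\le\delta$. If $c<\delta$, then $c-\delta$ has residue at least $N-\delta>\delta$, contradicting $|r_{c-\delta}|=|r_\delta|\ne0$. Thus $|r_{\delta-i}|=|r_i|$. In the odd sum $r(1)$, all coefficients other than a middle one cancel in pairs modulo $2$. ∎

Lemmas 4 and 5 verify the example of Section I, which is $\mathbb G(11,\ s^3+c_2s^2+c_1s+c_0)$. It is not structurally controllable over $\mathbb Z$, because $\delta=3$ is odd. On the other hand, $s^3+s+1$ is prime to $s(s^{11}-1)$ over $\mathbb F_2$, and $s^3+1$ is prime to it over every other $\mathbb F_\ell$.

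The next two lemmas pass through the following intermediate problem. Given an interval polynomial $f$ and an integer $1\le K\le\deg f$, find values of the variables of $f$ such that
$$f\equiv\pm1\pmod{s^K}.\tag{3}$$

**Lemma 6.** *From $f$ and $K$ one can construct a single-input unitary pair with the following properties. If (3) is solvable in a ring $R$, the pair is structurally controllable over $R$. If the pair is structurally controllable over $\mathbb Z$, then (3) is solvable in $\mathbb Z$.*

**Proof of Lemma 6:** Let $L=\deg f$ and $d=3L+1$. Choose a prime $N>8L+4$, and put
$$I=\{d-L,\dots,d+L\}-\{d,\dots,d+K-1\}.$$
By Lemma 3,
$$\Phi=s^{N+d}(s^{N-L}+w_0)f+c_0+\sum_{i\in I}c_is^i$$
is an interval polynomial. We take the pair of $\mathbb G(N,\Phi)$.

Note that $\Phi(0)=c_0$. For $a=\pm1$, the remainder of $\Phi$ modulo $s^N-a$ is
$$r=c_0+s^{d-L}f+aw_0s^df+\sum_{i\in I}c_is^i.$$
Its nonconstant terms have degrees between $2L+1$ and $4L+1$. Since $s^{d-L}f$ is monic of degree $d$, the coefficients $r_d,\dots,r_{d+K-1}$ all vanish exactly when
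$$1+aw_0f\equiv0\pmod{s^K}.\tag{4}$$

Suppose (3) holds in $R$. Take $a=c_0=1$, and choose $w_0=\pm1$ to satisfy (4). Choose the $c_i$, $i\in I$, to cancel all remaining nonconstant terms. Then $r=1$, and Lemma 4 gives structural controllability over $R$.

Conversely, suppose the pair is structurally controllable over $\mathbb Z$. By Lemma 4, there are integer values with $a=\pm1$ and $c_0=\pm1$ for which $r$ is a unit modulo $s^N-a$. Its degree $\delta$ is at most $4L+1$, so Lemma 5 applies. It shows that $r$ has a nonzero term of degree $\delta/2<2L+1$. The only such term is the constant term, so $\delta=0$. Hence (4) holds. Its constant term forces $w_0=\pm1$, and (3) follows. ∎

**Lemma 7.** *From a polynomial $P$ with integer coefficients one can construct an interval polynomial $f$ and an integer $1\le K\le\deg f$ with the following properties. If $P$ has a zero in a ring $R$, then (3) is solvable in $R$. If (3) is solvable in $\mathbb Z$, then $P$ has an integer zero.*

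**Proof of Lemma 7:** *Step 1: bilinear equations.* Rewrite $P=0$ as an equality between two nonzero polynomials with positive coefficients, and name every intermediate result in evaluating them. This gives a system in unknowns $y_1,\dots,y_\nu$ with equations of the forms
$$y_i=1,\qquad y_i+y_j=y_k,\qquad y_iy_j=y_k.$$
It is solvable in a ring exactly when $P$ has a zero there. Equality of two unknowns is expressed through multiplication by an unknown equal to $1$. By making copies in this way, we may assume $i\ne j$ in every sum.

Introduce unknowns $X_0,\dots,X_\nu,Y_0,\dots,Y_\nu$, and impose
$$X_0Y_0=1,\qquad X_iY_0+X_0Y_i=1\quad(1\le i\le\nu).$$
Replace the three kinds of equations, respectively, by
$$X_iY_0=1,\qquad X_iY_0+X_jY_0+X_0Y_k=1,\qquad X_iY_j+X_kY_0+X_0Y_i=1.$$
In any solution, multiplying all $X_i$ by $Y_0$ and all $Y_i$ by $X_0$ preserves the equations and makes $X_0=Y_0=1$. Then $Y_i=1-X_i$, and the new equations reduce to the old ones with $y_i=X_i$. We have thus obtained an equivalent system
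$$\sum_{(i,j)\in\mathcal F_e}X_iY_j=1,\qquad e=1,\dots,E,\tag{5}$$
in which each $\mathcal F_e$ is a nonempty subset of $\{0,\dots,\nu\}^2$.

*Step 2: the polynomial $f$.* Put $\rho=(\nu+1)^2$, $M=(E+1)\rho$ and $K=2M$. Define
$$\mathcal Z=\{e\rho-i-(\nu+1)j:\ 1\le e\le E,\ (i,j)\in\mathcal F_e\},$$
$$\mathcal T=\{\rho,2\rho,\dots,E\rho\}\cup\{M+z:z\in\mathcal Z\}.$$
The elements of $\mathcal Z$ arising from equation $e$ are distinct and satisfy $(e-1)\rho<z\le e\rho$. Let $\mathcal T'=\{0,\dots,K-1\}-\mathcal T$. With new variables $Z_z$, put
$$X=\sum_{i=0}^\nu X_is^i,\qquad Y=\sum_{j=0}^\nu Y_js^{(\nu+1)j},\qquad Z=\sum_{z\in\mathcal Z}Z_zs^z.$$
These have degree less than $K$. With further variables $w,w_1,w_2,\gamma,a_j$, Lemma 3 shows in turn that
$$\begin{aligned}
f_1&=(s^K+w_1)(s^K+X)(s^K+Y)+\gamma s^M,\\
f_2&=(s^K+w_2)f_1\,(s^K+Z)+\sum_{j\in\mathcal T'}a_js^j,\\
f&=(s+w)f_2
\end{aligned}$$
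are interval polynomials. The degree of $f$ is $5K+1$, and
$$f_2\equiv w_2(w_1XY+\gamma s^M)Z+\sum_{j\in\mathcal T'}a_js^j\pmod{s^K}.\tag{6}$$

We need two facts about the coefficients of (6) indexed by $\mathcal T$.

(a) For $z\in\mathcal Z$, the coefficient of $s^{M+z}$ is $w_2\gamma Z_z$. This is because $\deg(XYZ)<M$.

(b) If all the products $w_2Z_z$ have a common value $\omega$, the coefficient of $s^{e\rho}$ is $w_1\omega\sum_{(i,j)\in\mathcal F_e}X_iY_j$. Indeed, $e\rho<M$ and $\deg(XY)<\rho$, so only the exponents $z$ arising from equation $e$ contribute. The coefficient of $s^{i+(\nu+1)j}$ in $XY$ is $X_iY_j$.

*Step 3: the two implications.* Suppose (5) has a solution in $R$. Set $w_1=w_2=\gamma=1$ and all $Z_z=1$. By (a) and (b), the coefficients of (6) indexed by $\mathcal T$ equal $1$. Choose the $a_j$ so that the other coefficients equal $1$ too. With $w=-1$,
$$f\equiv(s-1)(1+s+\dots+s^{K-1})\equiv-1\pmod{s^K}.$$

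Conversely, suppose (3) has an integer solution. The constant term gives $w=\pm1$, and so
$$f_2\equiv\pm\sum_{j=0}^{K-1}(-ws)^j\pmod{s^K}.$$
Replacing $s$ by $-s$ in the right side of (6), or multiplying it by $-1$, only changes the signs of some variables. So there are integer values for which all $K$ coefficients of (6) equal $1$. By (a), $\gamma=\pm1$ and $w_2Z_z=\gamma$ for every $z$. By (b), the integers $w_1\gamma X_i$ and $Y_j$ solve (5). ∎

**Proof of Theorem 2:** Given a polynomial $P_0$ with integer coefficients, let $P=(2y-1)(3y-1)P_0$, where $y$ is a new variable. Then $P$ has a zero in every $\mathbb F_\ell$, and it has an integer zero exactly when $P_0$ does.

Apply Lemma 7 and then Lemma 6. The result is a modularly controllable single-input unitary pair $(A,b)$ which is structurally controllable over $\mathbb Z$ exactly when $P_0$ has an integer zero.

To obtain strong connectivity, replace this pair by
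$$\hat A=\begin{bmatrix}0&c\\b&A\end{bmatrix},\qquad\hat b=\begin{bmatrix}p_0\\0\end{bmatrix},$$
where $p_0$ and the $n$ entries of the row $c$ are new parameters. Every old state can be reached from the new state and has an arc back to it. Column operations give
$$\det[\hat b\ \ \hat A\hat b\ \cdots\ \hat A^n\hat b]=p_0^{\,n+1}\det[b\ \ Ab\ \cdots\ A^{n-1}b].$$
The two pairs are therefore structurally controllable over the same rings. The theorem follows from Proposition 2. ∎

**Proof of Corollary 1:** A bound as in (i) would decide the problem of Theorem 2 by exhaustive search. An algorithm for the problem in (ii) would also decide it, when applied to each of the finitely many pairs obtained by setting some parameters to zero. ∎

### C. Proof of Theorem 3

The first lemma is a known consequence of Ekedahl's sieve [17]. A short direct proof is included. The second shows that one additional input makes the first applicable.

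**Lemma 8.** *Let $f_1,\dots,f_r\in\mathbb Z[y_1,\dots,y_t]$ have a common zero set $\mathcal V\subset\mathbb C^t$ which is empty or has dimension at most $t-2$. Suppose that for each prime $\ell$ there is an integer point at which some $f_i$ is not divisible by $\ell$. Then $\gcd_if_i(y)=1$ for some $y\in\mathbb Z^t$.*

**Proof of Lemma 8:** Call an integer point *good for $\ell$* if some $f_i$ is not divisible by $\ell$ there. Choose $y^0\in\mathbb Z^t$ outside $\mathcal V$, and let $D_0=\gcd_if_i(y^0)$. By the Chinese remainder theorem, some residue class modulo $D_0$ consists of points good for all primes dividing $D_0$.

This class is Zariski dense in $\mathbb C^t$, whereas the lines joining $y^0$ to points of $\mathcal V$ fill a set of dimension at most $t-1$. So the class contains a point $y^1\ne y^0$ such that the line through $y^0$ and $y^1$ misses $\mathcal V$. The polynomials $f_i(y^0+\tau(y^1-y^0))$ have no common complex root. Hence the ideal they generate in $\mathbb Z[\tau]$ contains a nonzero integer $D$.

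For every prime, at least one of $\tau=0$ and $\tau=1$ gives a good point. Choose an integer $\tau$ congruent to such a value modulo each prime dividing $D$. At the resulting point the greatest common divisor divides $D$ and is prime to $D$, so it is $1$. ∎

**Lemma 9.** *Suppose the pair (1) is structurally controllable over $\mathbb C$. Then the set of $(p,v)\in\mathbb C^{q+n}$ for which $(A,[B\ \ v])$ is uncontrollable contains no hypersurface.*

**Proof of Lemma 9:** Otherwise some irreducible polynomial $\phi$ divides all $n\times n$ minors of the controllability matrix of $(A,[B\ v])$. Among these is a nonzero minor $\Delta(p)$ of the controllability matrix of $(A,B)$. Hence $\phi$ depends only on $p$.

Choose $k$ such that $\phi$ has positive degree in $p_k$. Choose $p^*$ at which neither $\Delta$ nor the leading coefficient of $\phi$ in $p_k$ vanishes. Changing only the $k$th coordinate of $p^*$, we obtain a point $p'$ with $\phi(p')=0$.

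For every $\lambda$, the matrix $[A-\lambda I\ \ B]$ has rank $n$ at $p^*$. Its value at $p'$ differs by a multiple of $g_kh_k$, and so has rank at least $n-1$. The rank is $n-1$ for only finitely many $\lambda$. Choose $v$ outside the corresponding column spaces. By the Hautus test, the enlarged pair is controllable at $(p',v)$. This contradicts $\phi(p')=0$. ∎

**Proof of Theorem 3:** Let $f_i(p,v)$ be the $n\times n$ minors of the controllability matrix of $(A,[B\ v])$. Modular controllability gives, for every prime, an integer point at which some $f_i$ is not divisible by that prime. It also shows that some minor for $(A,B)$ is a nonzero polynomial, so Lemma 9 applies. By Lemma 8, the $f_i$ generate the unit ideal of $\mathbb Z$ at some integer point. ∎

**Proof of Corollary 2:** Appending columns of new parameters to a binary pair gives a binary pair. Thus $\mu_0\le\mu\le\mu_0+1$, by Theorem 3. Since $\mu_0\le n$ and modular controllability is decidable, $\mu_0$ is computable. By Theorem 2, it is undecidable whether $\mu=0$. ∎

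## V. Conclusion

The imbalances of the similarity classes and the weights of the transfer graph decide structural controllability of a binary pair over fields with more than $n$ elements and over $\overline{\mathbb Z}$. Over $\mathbb Z$ the problem is undecidable already in Lin's single-input setting. The least number of unconstrained inputs to be added can nevertheless be computed to within one.

Some questions left open are: (1) whether Theorem 2 holds over $\mathbb Z[1/2]$ and over rings of integers of other number fields, where Lemma 5 does not apply; (2) whether it holds when every state has a self-loop with its own parameter; (3) what the computational complexity of modular controllability is.
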